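# Limits to turning the RFA-madogram into a variogram

Claude

*Autonomous unpublished manuscript*

**Summary.** Regionalising heavy rainfall calls for a dissimilarity that responds both to spatial dependence and to marginal heterogeneity. The RFA-madogram of Le Gall, Favre, Naveau and Tuel does so, and it can be estimated without distributional assumptions. We ask whether it can be improved into a variogram, a property enjoyed by the F-madogram from which it derives.

We first show that, on max-stable vectors with identical Fréchet margins, no function of the RFA-madogram is a variogram, apart from the pure nugget effect.

We then consider every variogram that is at most the F-madogram on homogeneous pairs and stays away from zero on markedly heterogeneous pairs. None can be estimated uniformly over all absolutely continuous margins. If the density and the standard deviation of the log-maxima are bounded by $M$, the number of independent years needed for a fixed, small enough accuracy lies between $\{1/2-o(1)\}\log^*M$ and $(\log^*M)^{2+o(1)}$, where $\log^*$ is the iterated logarithm. For the RFA-madogram, this number is bounded independently of $M$.

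*Keywords*: F-madogram; max-stable distribution; minimax lower bound; Regional Frequency Analysis; variogram

## 1. Introduction

Records of annual precipitation maxima are short, and hydrologists compensate by pooling sites. In regional frequency analysis (RFA), pooling is allowed when distributions agree up to a scale factor (see, e.g., Hosking and Wallis, 1997). Throughout, a *site* is a positive absolutely continuous random variable. Two sites $Y_1$ and $Y_2$, with cumulative distribution functions (cdfs) $F_1$ and $F_2$, are *homogeneous* if, for some $\lambda>0$,

$$F_2(\lambda x)=F_1(x)\quad\text{for all }x. \tag{1}$$

We measure the departure from Eq. (1) by

$$\Delta^*(Y_1,Y_2)=\inf_{c>0}\,\sup_x\,|F_2(cx)-F_1(x)|.$$

Matching the two medians shows that $\Delta^*\le 1/2$.

Another line of work groups sites by their dependence. For example, Bernard et al. (2013) clustered rainfall maxima with the F-madogram of Cooley et al. (2006),

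$$d(Y_1,Y_2)=\tfrac12\,\mathbb E\,|F_1(Y_1)-F_2(Y_2)|. \tag{2}$$

This quantity ignores Eq. (1). Le Gall et al. (2021) merged the two viewpoints by clustering with the RFA-madogram

$$D^*(Y_1,Y_2)=\inf_{c>0}D(c),\qquad D(c)=\tfrac12\,\mathbb E\,|F_2(cY_1)-F_1(Y_2/c)|. \tag{3}$$

They observed that $D(\lambda)=d$ under Eq. (1), proposed a non-parametric estimator, and pointed out that $D$ is only a dissimilarity.

The F-madogram has more structure. Call *dissimilarity* any non-negative symmetric function $\gamma(Y_1,Y_2)$ of the joint law that vanishes when $Y_1=Y_2$. It is a *variogram* if

$$\sum_{i<j}w_iw_j\,\gamma(Y_i,Y_j)\le0\quad\text{whenever}\quad\sum_iw_i=0, \tag{4}$$

for all finite families of sites under consideration. Equivalently, $\gamma(Y_i,Y_j)=\|f(Y_i)-f(Y_j)\|^2$ for a map $f$ into a Hilbert space (Schoenberg, 1938). Every $L^1$ distance, and hence $d$, has this form. Emery et al. (2026) give a recent account of the inequalities satisfied by madograms.

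Eq. (4) makes kriging variances non-negative and $\exp(-\gamma)$ a valid covariance. It also justifies Ward's method and classical multidimensional scaling. It is therefore natural to try to recover it, either by transforming $D^*$ or by designing a better dissimilarity. We show that the first route is closed, and we determine the cost of the second up to a polynomial in $\log^*$.

The closest earlier results lie outside extreme value theory. Misiewicz (1989) proved that no non-constant continuous function of the maximum norm on $\mathbb R^3$ is positive definite. Our first theorem is an analogue: the minimisation over $c$ makes this norm appear, to first order, in max-stable models.

Raynaud (1983), Megrelishvili (2001) and Kalton (2007) found obstructions to uniformly embedding spaces with Kolmogorov-type distances into a Hilbert space. Our Lemma C.1 is a finite version of this phenomenon. Such results assume uniform continuity, which an estimable quantity need not have. An example is $|\mathbb P(Y_1\in A)-\mathbb P(Y_2\in A)|$, where $A$ consists of infinitely many separated intervals. Our second theorem assumes neither continuity nor rank invariance.

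Its proof borrows from the study of differential privacy. The tree construction adapts that of Bun et al. (2015), see also Cohen et al. (2023). The use of Ramsey's theorem to make an arbitrary statistic depend only on ranks follows Alon et al. (2019). The upper bound uses an algorithm of Cohen et al. (2023), together with the idea that privacy gives stability under resampling (Bun et al., 2023).

The paper is organised as follows. Section 2 treats transforms of $D^*$ in the homogeneous max-stable model. Section 3 bounds the record length needed by any variogram that could replace $D^*$. Section 4 discusses the scope of the results, and the proofs are in the Appendix.

## 2. Transforms of the RFA-madogram

### 2.1. RFA-madogram for max-linear vectors

Let $Z_1,Z_2,\dots$ be independent unit Fréchet variables, with cdf $F(x)=e^{-1/x}$. A *max-linear vector* has components

$$Y_i=\max_k a_{ik}Z_k,\qquad a_{ik}\ge0,\qquad\sum_ka_{ik}=1,$$

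with finitely many factors $Z_k$. It is max-stable and all its margins equal $F$. Since $D^*$ is unchanged when each $Y_i$ is replaced by $\sigma_iY_i^\xi$, what follows also holds for Fréchet margins with arbitrary scales and any common shape $\xi>0$.

The variable $\max\{F(cY_i),F(Y_j/c)\}$ has cdf $u^{\theta_{ij}(c)}$, where

$$\theta_{ij}(c)=\sum_k\max(ca_{ik},\,a_{jk}/c).$$

Moreover, $\mathbb EF(cY_i)+\mathbb EF(Y_j/c)=1$. As in Appendix D of Le Gall et al. (2021), the identity $|x-y|=2\max(x,y)-x-y$ then gives

$$D(c)=\frac{\theta_{ij}(c)-1}{2\{\theta_{ij}(c)+1\}}. \tag{5}$$

In particular, $D^*\in[0,1/6]$. The function $t\mapsto\theta_{ij}(e^t)$ is convex. If a permutation of the factors exchanges rows $i$ and $j$, this function is also even, and $c=1$ is optimal.

To see what happens without this symmetry, take six sites and four factors:

$$(a_{ik})=\frac1{16}\begin{pmatrix}5&5&3&3\\3&3&5&5\\6&2&4&4\\2&6&4&4\\4&4&6&2\\4&4&2&6\end{pmatrix}.$$

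Within each of the groups $\{1,2\}$ and $\{3,4,5,6\}$, all pairs are exchangeable and $D^*=d=1/18$. Up to a permutation of the factors, any pair across the groups is $(1,3)$ or $(1,5)$, and

$$\theta_{13}\big(\sqrt{6/5}\big)=\tfrac54\sqrt{5/6}<1.146,\qquad\theta_{15}\big(\sqrt{4/5}\big)=\tfrac{41}{40}\sqrt{5/4}<1.146.$$

These pairs have $D^*<0.0341$, whereas $d=3/70>0.042$. Identical margins therefore do not force the optimal $c$ to be one. With $w=(2,2,-1,-1,-1,-1)$, we find

$$\sum_{i<j}w_iw_jD^*(Y_i,Y_j)>\tfrac{10}{18}-16\times0.0341>0.$$

Thus $D^*$ violates Eq. (4) inside a perfectly homogeneous region.

### 2.2. General transforms

The usual remedy for such a violation is a concave transform, for instance a small power. Here no fixed transform works.

**Theorem 2.1.** *Let $\varphi:[0,1/6]\to\mathbb R$ be any function with $\varphi(0)=0$. Then $\varphi(D^*)$ satisfies Eq. (4) for every max-linear vector if and only if $\varphi$ is a non-negative constant on $(0,1/6]$.*

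The proof is in Appendix A, and it needs no regularity of $\varphi$. In particular, no positive power of $D^*$ is a variogram. Applying the theorem to $K(0)-K$ also shows that $K(D^*)$ can be a covariance for all max-linear vectors only if $K$ is constant on $(0,1/6]$. This excludes the exponential, Gaussian and Matérn models, whatever their parameters.

## 3. Inference for variograms that detect heterogeneity

We now allow any dissimilarity $\gamma$ in place of $D^*$. Fix

$$0<\delta<1/2,\qquad 0<\varepsilon<\eta/2,$$

a record length $n$, and a class of sites. Classes restrict the margins only, so the dependence is arbitrary. We consider four requirements on the class.

**Condition (V).** The dissimilarity $\gamma$ is a variogram.

**Condition (H).** For homogeneous pairs, $\gamma\le d$.

**Condition (R).** For pairs with $\Delta^*\ge\delta$, we have $\gamma\ge\eta$.

**Condition (E).** There is a statistic $T$ of $n$ independent copies of $(Y_1,Y_2)$ such that $\mathbb E|T-\gamma(Y_1,Y_2)|\le\varepsilon$ for all pairs.

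Conditions (H) and (R) express the purpose of the RFA-madogram: homogeneous and strongly dependent sites are close, and close sites are roughly homogeneous. The RFA-madogram meets every requirement except (V). Write $\widehat F_1,\widehat F_2$ for the empirical cdfs and

$$\widehat D_n^*=\inf_{c>0}\frac1{2n}\sum_{i=1}^n\big|\widehat F_2(cY_{1,i})-\widehat F_1(Y_{2,i}/c)\big|.$$

**Proposition 3.1.** *The dissimilarity $D^*$ satisfies (H). For every pair of sites,*

$$D^*\ge\tfrac12(\Delta^*)^2\qquad\text{and}\qquad\mathbb E|\widehat D_n^*-D^*|\le\sqrt{2\pi/n}.$$

In fact, for $\eta\le\delta^2/2$ and $n$ large enough, any three of the conditions can be met on the class of all sites.

| Condition dropped | Dissimilarity meeting the other three |
|---|---|
| (V) | $D^*$ |
| (R) | $d$ |
| (H) | $\mathbb P(Y_1\ne Y_2)$ |
| (E) | $d$ plus the total variation distance between the margins, each rescaled by its lower median |

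In the last two rows, (R) holds because the dissimilarity is at least $\Delta^*$.

To quantify the cost of meeting all four, let $\mathcal P_M$ be the class of sites $Y$ such that $\log Y$ has density at most $M$ and standard deviation at most $M$. It contains the Fréchet laws with shape $\xi\in[1/M,M/2]$. Let $n^*(M)$ be the smallest $n$ for which some dissimilarity satisfies (V), (H), (R) and (E) on $\mathcal P_M$. Both $\gamma$ and $T$ may depend on $M$. Finally, $\log^*M$ is the number of applications of $\log_2$ needed to bring $M$ down to at most one.

**Theorem 3.2.** *Fix $0<\delta<1/2$ and $0<\varepsilon<\eta/2$. There are constants $C$ and $M_0$, depending only on $(\delta,\eta,\varepsilon)$, such that the following holds for $M\ge M_0$, with $L=\log^*M$.*

*a) We have*

$$n^*(M)\ge\tfrac12L-C\log L.$$

*Consequently, whatever the record length, no dissimilarity satisfies (V), (H), (R) and (E) on the class of all sites.*

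*b) We have*

$$n^*(M)\le C\,L^2(\log L)^5,$$

*and this is achieved by a variogram that equals $d$ on homogeneous pairs.*

Proposition 3.1 is proved in Appendix B, and Theorem 3.2 in Appendices C and D.

The proof of a) uses (H) only for identically distributed pairs. It therefore covers any attempt to add to $d$ a squared Hilbert distance between margins, such as a kernel discrepancy, an energy distance or a squared difference of moment ratios. Over all sites, such a sum either misses some pairs with nearly maximal heterogeneity or cannot be estimated uniformly.

## 4. Conclusion

The RFA-madogram gains sensitivity to the margins and loses the variogram property. Theorem 2.1 shows that no non-trivial transform restores this property, even in the homogeneous max-stable model. Theorem 3.2 shows that the loss is shared by every dissimilarity that satisfies (H) and (R) and can be estimated uniformly over all sites. This supports the choice made by Le Gall et al. (2021) of a medoid algorithm, which needs no Hilbert structure.

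The two results differ in practical weight. The first concerns ordinary extreme value models. The second uses very irregular margins, and $\log^*M$ grows extremely slowly, so it limits distribution-free guarantees rather than the analysis of a given archive. Part b) shows that no much stronger lower bound holds. Its construction is not intended for practical use, and we do not close the quadratic gap between a) and b).

## Appendix A. Proof of Theorem 2.1

By Eq. (5), $D^*(Y_i,Y_j)=0$ exactly when rows $i$ and $j$ coincide. Sending distinct rows to orthogonal vectors of equal length proves the "if" part.

Conversely, suppose that $\varphi(D^*)$ always satisfies Eq. (4). Put $\psi(x)=\varphi\{x/(2x+4)\}$ for $x\in[0,1]$, so that $\varphi(D^*)=\psi(\min_c\theta(c)-1)$.

**Step 1: adding site-specific noise.** Fix $\tau\in[0,1)$ and finitely many probability vectors $p_i\in\mathbb R^4$. A site of type $i$ is

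$$\max\Big\{\tau Z',\ (1-\tau)\max_{k\le4}p_{ik}Z_k\Big\},$$

where the factor $Z'$ is used by this site only. For two distinct sites of types $i$ and $j$,

$$\theta_{ij}(e^t)=(1+\tau)\cosh t+\frac{1-\tau}2\sum_{k=1}^4|e^tp_{ik}-e^{-t}p_{jk}|. \tag{6}$$

Let $x_{ij}=\min_t\theta_{ij}(e^t)-1$. Then $x_{ij}\in[\tau,1]$ and $x_{ii}=\tau$.

Given weights with $\sum w_i=0$, take $N$ sites of each type $i$, each with weight $w_i/N$. Let $N\to\infty$ in Eq. (4) and use $\sum w_i^2=-2\sum_{i<j}w_iw_j$. This gives

$$\sum_{i<j}w_iw_j\{\psi(x_{ij})-\psi(\tau)\}\le0. \tag{7}$$

**Step 2: monotonicity.** Define

$$g_1=-g_2=(1,1,-1,-1),\quad g_3=-g_4=(2,-2,0,0),\quad g_5=-g_6=(0,0,2,-2),$$

and let $p_{ik}=(1+\zeta g_{ik})/4$. Use only types 1 and 2, with $\zeta\in[0,1]$. They are exchangeable, so $x_{12}=\tau+(1-\tau)\zeta$, which covers $[\tau,1]$. Eq. (7) with $w=(1,-1)$ shows that $\psi$ is non-decreasing.

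**Step 3: constancy on $(0,1)$.** Now use all six types, with $\zeta\le1/2$, and set

$$\rho_{ij}=\min_{s\in\mathbb R}\frac14\sum_k|g_{ik}-g_{jk}+s|.$$

For distinct $i,j$ in the same group, $\{1,2\}$ or $\{3,4,5,6\}$, we have $\rho_{ij}=2$, attained at $s=0$. Across the groups, $g_i-g_j$ is a permutation of $\pm(3,-1,-1,-1)$. Hence $\rho_{ij}=1$, attained at $s=\pm1$.

The sum in Eq. (6) is at most $2\zeta$ at $t=0$, and it is always at least $2|\sinh t|$. Any minimiser thus satisfies $|t|\le\zeta$. In this range, $\cosh t=1+O(\zeta^2)$ and

$$e^tp_{ik}-e^{-t}p_{jk}=\tfrac14\{2t+\zeta(g_{ik}-g_{jk})\}+O(\zeta^2).$$

It follows that

$$x_{ij}=\tau+\tfrac12(1-\tau)\zeta\rho_{ij}+O(\zeta^2),$$

with an absolute implied constant.

Fix $0<\alpha<\beta<1$. For $\tau\in[\alpha,\beta]$ and small $h>0$, choose $\zeta=2h/(1-\tau)$. Then $x_{ij}=\tau+h\rho_{ij}+O(h^2)$, uniformly in $\tau$.

For $w=(2,2,-1,-1,-1,-1)$, the products $w_iw_j$ are positive within groups and sum to $10$. Across groups they are negative and sum to $-16$. Eq. (7) and monotonicity give, for all small $h$ and all $\tau\in[\alpha,\beta]$,

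$$10\{\psi(\tau+1.9h)-\psi(\tau)\}\le16\{\psi(\tau+1.1h)-\psi(\tau)\}. \tag{8}$$

Put $J=\psi(\beta+)-\psi(\alpha+)\ge0$. For any $a>0$, as $h\downarrow0$,

$$\frac1h\int_\alpha^\beta\{\psi(\tau+ah)-\psi(\tau)\}\,\mathrm d\tau=\frac1h\int_\beta^{\beta+ah}\psi-\frac1h\int_\alpha^{\alpha+ah}\psi\ \longrightarrow\ aJ.$$

Integrating Eq. (8) yields $19J\le17.6J$, so $J=0$. As $\alpha$ and $\beta$ are arbitrary and $\psi$ is monotone, $\psi$ is constant on $(0,1)$.

**Step 4: the endpoint.** Take $\tau=1/2$ and the three types

$$(\tfrac12,\tfrac12,0,0),\qquad(0,0,\tfrac12,\tfrac12),\qquad(\tfrac14,\tfrac14,\tfrac14,\tfrac14).$$

Then $x_{12}=1$ and $x_{13},x_{23}\in[1/2,3/4]$. Eq. (7) with $w=(1,1,-2)$ gives $\psi(1)\le\psi(1/2)$. With Step 2, this shows that $\psi$ is a non-negative constant on $(0,1]$. $\square$

## Appendix B. Proof of Proposition 3.1

Under Eq. (1), $D^*\le D(\lambda)=d$, which is (H).

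Fix $c$ and $x$, and suppose that $K=F_2(cx)-F_1(x)>0$. The opposite sign is handled by exchanging the sites. The event $\{Y_1>x,\ Y_2\le cx\}$ has probability at least $K$. On this event, $F_2(cY_1)-F_1(Y_2/c)\ge K$. Hence $2D(c)\ge K^2$, and the first inequality follows.

For the second, we use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality (Massart, 1990): an empirical cdf based on $n$ independent observations satisfies

$$\mathbb P(\|\widehat F-F\|_\infty\ge t)\le2e^{-2nt^2}.$$

Its expected uniform error is thus at most $e_n=\sqrt{\pi/(2n)}$. Replacing $\widehat F_1,\widehat F_2$ by $F_1,F_2$ in $\widehat D_n^*$ therefore costs at most $e_n$ in expectation.

The variable $A_c=F_2(cY_1)-F_1(Y_2/c)$ is continuous and non-decreasing in $c$, and

$$\tfrac12|A_c|=\tfrac12\int_0^1\{\mathbb I(A_c>u)+\mathbb I(A_c<-u)\}\,\mathrm du.$$

For fixed $u$, the events $\{A_c>u\}$ have the form $\{\Theta<c\}$ for a single variable $\Theta\in[0,\infty]$, so the DKW bound applies to them. The same holds for the events $\{A_c<-u\}$. Integrating over $u$ bounds the remaining expected error, uniformly in $c$, by $e_n$. The total is $2e_n=\sqrt{2\pi/n}$. $\square$

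## Appendix C. Proof of Theorem 3.2 a)

Let $\mathcal M(m)$ be the set of probability measures on $\{1,\dots,m\}$, and let $K(\mu,\nu)$ be the supremum distance between two cdfs. Write $\mu\prec\nu$ if the support of $\mu$ lies strictly to the left of that of $\nu$. For an integer $b\ge4$, define

$$m_0=b,\qquad m_{r+1}=2\sum_{k=1}^{m_r}b^k,\qquad\kappa=\Big(1-\frac1b\Big)b^{-1/(b-1)}.$$

Since $m_{r+1}\le4b^{m_r}\le2^{m_r^2}\le2^{2^{m_r}}$, we have $\log^*m_r\le2r+\log^*b$. We start with the following lemma.

**Lemma C.1.** *Let $f$ map $\mathcal M(m_r)$ into a Hilbert space, with $\|f(\mu)-f(\nu)\|^2\ge\eta$ whenever $\mu\prec\nu$. Then there are $\mu,\nu$ such that*

$$K(\mu,\nu)\le2^{-r}\qquad\text{and}\qquad\|f(\mu)-f(\nu)\|^2\ge\kappa^r\eta.$$

*Proof of Lemma C.1.* For vectors $z_1,\dots,z_b$, put

$$\operatorname{var}(z_i)=\min_z\frac1b\sum_i\|z_i-z\|^2=\frac1{b^2}\sum_{i<j}\|z_i-z_j\|^2.$$

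Say that $f$ is *$v$-spread* if $\operatorname{var}\{f(\mu_i)\}\ge v$ for every chain $\mu_1\prec\dots\prec\mu_b$. We prove the following claim by induction on $r$, for all Hilbert spaces and all $v>0$.

*Claim.* If $f$ is $v$-spread on $\mathcal M(m_r)$, there are $\nu_1,\dots,\nu_b$, at mutual $K$-distances at most $2^{-r}$, with $\operatorname{var}\{f(\nu_i)\}\ge\kappa^rv$.

The lemma follows by taking $v=(b-1)\eta/(2b)$ and selecting the most distant pair among the $f(\nu_i)$. For $r=0$, the $b$ Dirac masses prove the claim.

Suppose that the claim holds for $r$. Write $m=m_r$, and let $f$ be $v$-spread on $\mathcal M(m_{r+1})$. Consider the tree of non-empty words of length at most $m$ over $\{1,\dots,b\}$, and traverse it depth first in lexicographic order. Each word $w$ receives an entry time $\operatorname{in}(w)$ and an exit time $\operatorname{out}(w)$. Together, these times are $1,\dots,m_{r+1}$.

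For a word $y$ of length $m$, let $y|x$ be its prefix of length $x$. Given $\mu\in\mathcal M(m)$, define $\mu^y\in\mathcal M(m_{r+1})$ by putting mass $\mu(x)/2$ on each of $\operatorname{in}(y|x)$ and $\operatorname{out}(y|x)$. The times are nested:

$$\operatorname{in}(y|1)<\dots<\operatorname{in}(y|m)<\operatorname{out}(y|m)<\dots<\operatorname{out}(y|1).$$

Hence

$$K(\mu^y,\nu^y)=\tfrac12K(\mu,\nu). \tag{9}$$

Let $g(\mu)$ be the function $y\mapsto f(\mu^y)$, viewed in the $L^2$ space of the uniform measure on words of length $m$. We show that $g$ is $\kappa v$-spread.

Take a chain $\mu_1\prec\dots\prec\mu_b$ in $\mathcal M(m)$. Fix $i$, and let $x$ be the smallest point of the support of $\mu_i$. For $j<i$, the measure $\mu_j^y$ does not depend on the letter $y_x$. In contrast, as $y_x$ runs from $1$ to $b$ with the other letters fixed, the measures $\mu_i^y$ form a chain, because they are supported in the time intervals of successive siblings. Averaging first over $y_x$, we obtain

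$$\|g(\mu_i)-z\|^2\ge v\quad\text{for every }z\in\operatorname{span}\{g(\mu_j):j<i\}.$$

Let $G$ be the Gram matrix of the vectors $g(\mu_i)-g(\mu_1)$, $2\le i\le b$. By Gram–Schmidt orthogonalisation, $\det G\ge v^{b-1}$. The matrix $P=I_{b-1}-\mathbf 1\mathbf 1^t/b$ is positive definite with determinant $1/b$. The arithmetic–geometric mean inequality for the eigenvalues of $P^{1/2}GP^{1/2}$ gives

$$\operatorname{var}\{g(\mu_i)\}=\frac1b\operatorname{tr}(GP)\ge\frac{b-1}b\Big(\frac{v^{b-1}}b\Big)^{1/(b-1)}=\kappa v.$$

The induction hypothesis, applied to $g$, provides $\nu_1,\dots,\nu_b$ at mutual distances at most $2^{-r}$ with $\operatorname{var}\{g(\nu_i)\}\ge\kappa^{r+1}v$. This variance is the average over $y$ of $\operatorname{var}\{f(\nu_i^y)\}$. Choosing a word $y$ that reaches the average, and using Eq. (9), proves the claim for $r+1$. $\square$

We also need the theorem of Erdős and Rado (1952), in the form stated by Alon et al. (2019). Let $\operatorname{twr}_1(x)=x$ and $\operatorname{twr}_{k+1}(x)=2^{\operatorname{twr}_k(x)}$, and let $l>k\ge2$. *If the $k$-subsets of a set of size at least $\operatorname{twr}_k(3lq\log_2q)$ are coloured with $q\ge2$ colours, then some subset of size $l$ has all its $k$-subsets of one colour.*

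For $n\ge4$, set

$$b=n,\quad s=n^4,\quad r=\lceil\log_2s\rceil,\quad m=m_r,\quad q=(n+1)^{(2n)!},$$

and let $R=\lceil\operatorname{twr}_{2n}(3msq\log_2q)\rceil$. As $n\to\infty$,

$$\kappa^r\to1\qquad\text{and}\qquad\log^*(4^R)\le2n+O(\log n). \tag{10}$$

Suppose that $\gamma$ and $T$ satisfy the four conditions on $\mathcal P_M$, with record length $n$ and $M\ge4^R$. We derive a contradiction when $n$ is large in terms of $(\delta,\eta,\varepsilon)$. After clipping $T$ to $[0,\eta]$, we have $\mathbb E|T-\min(\gamma,\eta)|\le\varepsilon$.

**Step 1: reducing $T$ to a rank statistic.** Define the cells

$$I_j=[4^{j-R-1},\,2\cdot4^{j-R-1}],\qquad1\le j\le R.$$

They lie in $[0,1]$ and have length at least $4^{-R}$. A site whose logarithm is a mixture of uniform laws on cells therefore belongs to $\mathcal P_M$.

For an ordered $2n$-tuple $\mathbf j$ of distinct indices, let $t(\mathbf j)$ be the expectation of $T$ when the logarithms of its $2n$ arguments are independent and uniform on the corresponding cells. Colour each $2n$-subset of $\{1,\dots,R\}$ by the list of the integers $\lfloor nt(\mathbf j)/\eta\rfloor$ over its $(2n)!$ orderings. There are at most $q$ colours. Hence there is a set $J$ of $ms$ indices such that

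$$|t(\mathbf j)-t(\mathbf j')|\le\eta/n \tag{11}$$

for any two tuples of distinct elements of $J$ with the same ranks.

**Step 2: the sites.** Split $J$ into $m$ consecutive groups of $s$ indices. For $\mu\in\mathcal M(m)$, give mass $\mu(x)/s$ to each index of the $x$th group. Let $j_\mu$ be the quantile function of this law on $J$.

Draw one of the intervals $((k-1)/n,k/n)$, $1\le k\le n$, uniformly at random. Then draw $U$ and $U'$ independently and uniformly in it. Both are uniform on $(0,1)$, and $|U-U'|\le1/n$. With two further independent uniform variables $W$ and $W'$, put

$$\log Y_\mu=(1+W)\,4^{j_\mu(U)-R-1},\qquad\log Y'_\mu=(1+W')\,4^{j_\mu(U')-R-1}.$$

These two sites belong to $\mathcal P_M$ and have the same cdf $F_\mu$. By construction, $\|F_\mu-F_\nu\|_\infty=K(\mu,\nu)$. As no cell has mass above $1/s$,

$$|F_\mu(y)-u|\le1/s\quad\text{whenever}\quad\log y\in I_{j_\mu(u)}. \tag{12}$$

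Condition (H) now gives, for every $\mu$,

$$\gamma(Y_\mu,Y'_\mu)\le d(Y_\mu,Y'_\mu)\le\tfrac12(1/n+2/s)\le1/n. \tag{13}$$

**Step 3: a nearly homogeneous pair with large $\gamma$.** Let $\mu\prec\nu$, and let $j$ be the index of the last cell charged by $\log Y_\mu$. For any $c>0$, the variable $\log(cY_\mu)$ lies in an interval of length $2\cdot4^{j-R-1}$. The gaps between cells of index above $j$ are longer than this, so the interval meets at most one cell charged by $\log Y_\nu$. Thus $\log Y_\nu$ falls on one of the two sides of the interval with probability at least $(1-1/s)/2$. For $n$ large,

$$\Delta^*(Y_\mu,Y_\nu)\ge(1-1/s)/2\ge\delta,$$

and (R) gives $\gamma(Y_\mu,Y_\nu)\ge\eta$.

By (V) and Schoenberg's representation, $\sqrt\gamma$ is a Hilbert distance on the family of all sites $Y_\mu$ and $Y'_\mu$. Lemma C.1 then provides $\mu$ and $\nu$, fixed from now on, such that $K(\mu,\nu)\le1/s$ and $\gamma(Y_\mu,Y_\nu)\ge\kappa^r\eta$. The triangle inequality and Eq. (13) yield

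$$\sqrt{\gamma(Y_\mu,Y'_\nu)}\ge\sqrt{\kappa^r\eta}-n^{-1/2}. \tag{14}$$

**Step 4: comparison of two records.** From the same $n$ independent copies $(U_i,U_i',W_i,W_i')$, build a record $S_0$ of $(Y_\mu,Y'_\mu)$ and a record $S_1$ of $(Y_\mu,Y'_\nu)$.

Let $\Omega$ be the event that the $2n$ numbers $U_i,U'_i$ are pairwise more than $4/s$ apart. Given one of them, any other has conditional density at most $n$. Hence

$$\mathbb P(\Omega^c)\le\binom{2n}2\frac{8n}s\le\frac{16}n.$$

In either record, consider the cell selected by a uniform value $u$. By Eq. (12) and $\|F_\mu-F_\nu\|_\infty\le1/s$, every $y$ with $\log y$ in this cell satisfies $|F_\mu(y)-u|\le2/s$. On $\Omega$, the $2n$ cells of each record are therefore distinct, and they are ordered as the numbers $U_i,U_i'$.

Given these numbers, the log-observations are independent and uniform on their cells. Eq. (11) implies

$$|\mathbb ET(S_1)-\mathbb ET(S_0)|\le\eta/n+\eta\,\mathbb P(\Omega^c)\le17\eta/n.$$

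On the other hand, (E) and Eq. (13) give $\mathbb ET(S_0)\le\varepsilon+1/n$. Likewise, (E) and Eqs (10) and (14) give $\mathbb ET(S_1)\ge\eta-\varepsilon-o(1)$. Thus $\eta\le2\varepsilon+o(1)$, which is false for $n\ge n_0(\delta,\eta,\varepsilon)$.

A statistic may ignore part of its record, so shorter records fail as well. We conclude that $n^*(M)>n$ whenever $n\ge n_0$ and $M\ge4^R$. By Eq. (10), this gives $n^*(M)\ge L/2-C\log L$. Finally, a solution on the class of all sites would restrict to every $\mathcal P_M$, and it would make $n^*(M)$ bounded. $\square$

## Appendix D. Proof of Theorem 3.2 b)

We use the private interior point algorithm of Cohen et al. (2023), whose guarantee can be stated as follows. *There is an absolute constant $C_0$ with the following property. Let $\mathcal X=\{0,\dots,Q\}$ with $Q\ge2$, let $\alpha,\beta\in(0,1/10]$, and suppose that*

$$N\ge C_0\,\alpha^{-1}\log^*|\mathcal X|\,\log^2\big(\beta^{-1}\log^*|\mathcal X|\big). \tag{15}$$

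*Then each $S\in\mathcal X^N$ can be assigned a probability measure $p_S$ on $\mathcal X$ such that*

- *$p_S([\min S,\max S])\ge0.9$;*
- *$p_S(E)\le e^\alpha p_{S'}(E)+\beta$ for all $E\subset\mathcal X$, whenever $S$ and $S'$ differ in one entry.*

Put

$$k=\lceil4/\delta\rceil,\qquad h=\delta/(8M),\qquad A=2M/\sqrt\delta,\qquad Q=\lfloor A/h\rfloor.$$

Take $\alpha=1/(20\sqrt N)$ and $\beta=\alpha^2$. Since $\log^*(Q+1)\le L+O(1)$, Eq. (15) holds for some $N=O(L^2\log^4L)$. Let $B=\lceil8\delta^{-2}\log(40N)\rceil$.

**Step 1: stable features.** Let $\Psi(S)$ be the unit vector with coordinates $\sqrt{p_S(z)}$, $z\in\mathcal X$. If $S$ and $S'$ differ in one entry, then $\sum_z\{p_S(z)-e^\alpha p_{S'}(z)\}_+\le\alpha^2$. In each coordinate,

$$\big(\sqrt{p_S}-\sqrt{p_{S'}}\big)_+\le\sqrt{(p_S-e^\alpha p_{S'})_+}+(e^{\alpha/2}-1)\sqrt{p_{S'}}.$$

The positive part of $\Psi(S)-\Psi(S')$ thus has norm at most $2\alpha$. By symmetry, $\|\Psi(S)-\Psi(S')\|^2\le8\alpha^2$. If $S$ has independent entries, the Efron–Stein inequality, summed over coordinates, gives

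$$\mathbb E\|\Psi(S)-\mathbb E\Psi(S)\|^2\le\tfrac12N\cdot8\alpha^2=0.01. \tag{16}$$

**Step 2: the variogram.** Let $u<v$ belong to the grid $\{1/k,\dots,(k-1)/k\}$. From a batch of $B$ independent copies of $\log Y$, with empirical quantile function $\widehat G^{\leftarrow}$, compute

$$Z=\Big\lfloor h^{-1}\min\big\{\widehat G^{\leftarrow}(v)-\widehat G^{\leftarrow}(u),\,A\big\}\Big\rfloor\in\mathcal X.$$

Let $S$ collect the values of $Z$ from $N$ independent batches, and set $f_{uv}(Y)=\mathbb E\Psi(S)$. This vector depends only on the law of $Y$, and it is unchanged when $Y$ is rescaled. Therefore

$$\gamma(Y_1,Y_2)=d(Y_1,Y_2)+2\eta\sum_{u<v}\|f_{uv}(Y_1)-f_{uv}(Y_2)\|^2$$

satisfies (V), and it equals $d$ on homogeneous pairs.

**Step 3: Condition (R).** Let $Y_1,Y_2\in\mathcal P_M$ satisfy $\Delta^*\ge\delta$, and let $G_i$ be the cdf of $\log Y_i$. Consider

$$\sup_x\{G_2(x+t)-G_1(x)\}\qquad\text{and}\qquad\sup_x\{G_1(x)-G_2(x+t)\}.$$

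Both are continuous in $t$. The first increases from $0$ to $1$, and the second decreases from $1$ to $0$. At a point where they agree, both are at least $\delta$ and both suprema are attained. After rescaling one site, and exchanging the sites if necessary, we thus find $x<x'$ such that

$$G_1(x)+\delta\le G_2(x)\le G_2(x')\le G_1(x')-\delta.$$

In particular, $G_2(x)\ge\delta$ and $1-G_2(x')\ge\delta$. Chebyshev's inequality gives $x'-x\le A$. Choose grid points

$$u\in[G_2(x)-\delta/2,\ G_2(x)-\delta/4],\qquad v\in[G_2(x')+\delta/4,\ G_2(x')+\delta/2].$$

Then $G_1(x')\ge v+\delta/2$, and the density bound gives $G_1(x+h)\le u-3\delta/8$.

Call a batch *good* if its empirical cdf is at uniform distance less than $\delta/4$ from the true one. For a good batch from site 2, $\widehat G^{\leftarrow}(u)\le x$ and $\widehat G^{\leftarrow}(v)>x'$. For a good batch from site 1, $\widehat G^{\leftarrow}(u)>x+h$ and $\widehat G^{\leftarrow}(v)\le x'$. With $z_0=\lfloor(x'-x)/h\rfloor$, good batches therefore give $Z\ge z_0$ at site 2 and $Z<z_0$ at site 1.

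Draw independent versions $S_1$ and $S_2$ of $S$ for the two margins. By the DKW inequality, all $2N$ batches are good with probability at least $1-4Ne^{-B\delta^2/8}\ge0.9$. In that case, $p_{S_1}$ puts mass at least $0.9$ on $\{z<z_0\}$, and $p_{S_2}$ puts mass at least $0.9$ on its complement. Hence

$$\|\Psi(S_1)-\Psi(S_2)\|^2\ge2\big(\sqrt{0.9}-\sqrt{0.1}\big)^2=0.8.$$

By independence and Eq. (16),

$$\|f_{uv}(Y_1)-f_{uv}(Y_2)\|^2\ge0.9\times0.8-2\times0.01>\tfrac12.$$

It follows that $\gamma\ge\eta$.

**Step 4: Condition (E).** Take $n=lNB$ years, and estimate each $f_{uv}(Y_i)$ by the average of $\Psi(S)$ over $l$ disjoint blocks. The expected norm of each error is at most $l^{-1/2}$, and all vectors involved have norm at most one. Whatever the dependence between the two sites, each squared distance is then estimated with expected error at most $8l^{-1/2}$.

By the DKW bound, the empirical F-madogram has expected error at most $2n^{-1/2}$. As there are fewer than $k^2/2$ pairs $u<v$, the total expected error is at most $(8\eta k^2+2)\,l^{-1/2}$. This is below $\varepsilon$ for some $l$ depending only on $(\delta,\eta,\varepsilon)$. Since $B=O(\log L)$, we obtain $n=O(L^2\log^5L)$. $\square$
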